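# SHARP LAST-ITERATE EXPONENTS OF THE SELF-ADAPTIVE BREGMAN PROJECTION ALGORITHM FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive Bregman projection algorithm of Hao and Zhao uses the minimum of a Polyak-type stepsize and the previous stepsize. We determine what this minimum guarantees for the last iterate. Suppose that the split feasibility problem is consistent, that the relaxation parameter is $\rho\in(0,2)$, and that the Bregman function is differentiable and strongly convex with symmetry coefficient at least $\alpha\in[0,1]$. We prove that the squared residual of the $N$th iterate is $O(N^{-\gamma})$, where
$$\gamma=\frac{(1+\alpha)(2-\rho)}{2\rho+(1+\alpha)(2-\rho)}.$$
For every $\alpha$ and $\rho$, this exponent is optimal in the worst case over such functions and over problems of arbitrary dimension. If the minimum is removed, the last iterate has no uniform rate, even for the Euclidean distance.

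**Keywords.** Bregman projection; Last iterate; Self-adaptive stepsize; Split feasibility problem; Symmetry coefficient.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$
Write $r_n=(I-P_Q)Ax_n$. Byrne's CQ algorithm [2] is $x_{n+1}=P_C(x_n-\lambda_nA^*r_n)$ with a constant stepsize in $(0,2/\|A\|^2)$. López et al. [3] removed the need to know $\|A\|$ by using the Polyak-type stepsize
$$\lambda_n=\frac{\rho\|r_n\|^2}{\|A^*r_n\|^2},\qquad 0<\rho<2. \tag{1.2}$$
Hao and Zhao [4] replaced the squared norm by the Bregman distance of a $\sigma$-strongly convex function $f$, and they chose
$$\lambda_n=\min\Big\{\frac{\rho\sigma\|r_n\|^2}{\|A^*r_n\|^2},\ \lambda_{n-1}\Big\}. \tag{1.3}$$
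They proved weak convergence when $\Gamma\ne\emptyset$ and $\nabla f$ is sequentially weak-to-weak continuous.

Since (1.2) already gives weak convergence in the Euclidean case, the purpose of the minimum in (1.3) is not evident. Nor does it show in the usual $O(1/N)$ bound on $\min_{n\le N}\|r_n\|^2$, which holds with or without the minimum and for every $f$. This suggests a question.

*What does the minimum in (1.3) guarantee, and does the guarantee depend on the Bregman distance?*

The answer concerns the last iterate. Let $\alpha\in[0,1]$ be a lower bound for the symmetry coefficient of $f$, defined in Section 2, and put
$$\gamma(\alpha,\rho)=\frac{(1+\alpha)(2-\rho)}{2\rho+(1+\alpha)(2-\rho)}. \tag{1.4}$$
For consistent problems we prove the following.

1. With (1.3), $\|r_N\|^2=O(N^{-\gamma(\alpha,\rho)})$, with an explicit constant.
2. For every $\alpha$ and $\rho$, no larger exponent is valid uniformly over this class. The same is true over the functions with $L$-Lipschitz gradient, with $\alpha=\sqrt{\sigma/L}$. The examples depend on $N$, and their dimension grows with $N$.
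3. With (1.2), the normalized worst-case residual of the last iterate does not tend to zero.

The closest earlier results are Euclidean. Zamani and Glineur [5] introduced a moving comparison point to study the last iterate of the subgradient method. In [6] they reported the order $N^{-1/4}$ for Polyak's stepsize. After squaring, this agrees with $\gamma(1,1)=1/2$. We do not use that result, and item 3 shows that the order does not carry over to (1.2). Attia et al. [7] obtained an upper bound with exponent $1-\rho/2=\gamma(1,\rho)$ for stochastic gradient descent under interpolation, where $\rho$ is the stepsize times the smoothness constant.

Liu and Zhou [8] extended the moving comparison point to Bregman distances with prescribed stepsizes. Polyak-type steps for mirror descent were studied in [9, 10], and a running minimum also occurs in the stochastic rule of [11]. To our knowledge, the known rates for Bregman methods with Polyak-type steps concern best or averaged iterates unless a growth condition is imposed. Our upper bound builds on the device of [5]. The main new points are the dependence of the exponent on the Bregman distance and the matching examples.

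Section 2 collects the notation. Section 3 proves the upper bound, and Section 4 proves that its exponent is sharp. Section 5 treats (1.2), and Section 6 lists some values of the exponent.

## 2. Preliminaries

For a nonempty closed convex set $K$, we write $d_K$ for the distance function and $P_K$ for the metric projection. A point $z\in K$ equals $P_Kx$ exactly when $\langle x-z,y-z\rangle\le0$ for all $y\in K$. The gradient of $\frac12d_K^2$ is the nonexpansive operator $I-P_K$.

Let $f:H\to\mathbb R$ be differentiable and $\sigma$-strongly convex, so that
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac\sigma2\|x-y\|^2. \tag{2.1}$$
The Bregman projection $z=\Pi_C^f(x)$ minimizes $D_f(\cdot,x)$ over $C$. Its optimality condition is
$$\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\qquad(y\in C). \tag{2.2}$$
The *symmetry coefficient* of Bauschke, Bolte and Teboulle [12] is
$$\alpha(f)=\inf_{x\ne y}\frac{D_f(x,y)}{D_f(y,x)}\in[0,1].$$
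We need two elementary facts about it. The first is a relative of the triangle scaling property in [13].

**Lemma 2.1.** (i) *If $0\le\alpha\le\alpha(f)$ and $0\le\theta\le1$, then*
$$D_f(x+\theta(z-x),x)\le\theta^{1+\alpha}D_f(z,x).$$

(ii) *If $\nabla f$ is $L$-Lipschitz, then $\alpha(f)\ge\sqrt{\sigma/L}$.*

*Proof.* Let $z\ne x$, $x_\theta=x+\theta(z-x)$ and $\phi(\theta)=D_f(x_\theta,x)$.

(i) We have $\theta\phi'(\theta)=\phi(\theta)+D_f(x,x_\theta)\ge(1+\alpha)\phi(\theta)$. Hence $\theta^{-1-\alpha}\phi(\theta)$ is nondecreasing.

(ii) The function $\phi'$ is Lipschitz, and $\sigma\le\phi''/\|z-x\|^2\le L$ almost everywhere. Let $\alpha=\sqrt{\sigma/L}$. Splitting the following integral at $\alpha/(1+\alpha)$ gives
$$D_f(x,z)-\alpha D_f(z,x)=\int_0^1\big(\theta-\alpha(1-\theta)\big)\phi''(\theta)\,d\theta\ge\frac{\sigma-L\alpha^2}{2(1+\alpha)}\|z-x\|^2=0.\qquad\square$$

## 3. The Last-Iterate Estimate

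We work under two conditions. Weak continuity of $\nabla f$ is not needed.

**Condition 3.1.** The function $f:H_1\to\mathbb R$ is Fréchet differentiable and $\sigma$-strongly convex, and $0\le\alpha\le\alpha(f)$.

**Condition 3.2.** $A\ne0$ and $\Gamma\ne\emptyset$.

**Algorithm 3.1** ([4, Algorithm 4.1]). Let $x_1\in C$, $0<\rho<2$ and $\lambda_0=+\infty$. If $r_n=0$, set $x_k=x_n$ for all $k>n$. Otherwise, take $\lambda_n$ from (1.3) and compute
$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda_nA^*r_n\big).$$

Under Condition 3.2, $r_n\ne0$ implies $A^*r_n\ne0$ [4, Lemma 4.1], so the stepsize is defined. The value of $\lambda_0$ is not specified in [4]; see Remark 4.1 for finite values.

**Theorem 3.1.** *Let Conditions 3.1–3.2 hold, and let $\gamma=\gamma(\alpha,\rho)$. For all $p\in\Gamma$ and $N\ge1$, Algorithm 3.1 satisfies*
$$d_Q(Ax_N)^2\le\frac{4\|A\|^2}{\sigma\rho(2-\rho)}\Big(\frac3{N+2}\Big)^{\gamma}D_f(p,x_1) \tag{3.1}$$
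*and*
$$\|x_{N+1}-x_N\|^2\le\frac{4\rho}{\sigma(2-\rho)}\Big(\frac3{N+2}\Big)^{\gamma}D_f(p,x_1). \tag{3.2}$$

*Proof.* We may assume that $r_1,\dots,r_N\ne0$. Put
$$\kappa=1-\rho/2,\qquad g(x)=d_Q(Ax),\qquad s_n=\sqrt{\lambda_n}\,g(x_n).$$

First, we derive a one-step inequality for an arbitrary $z\in C$. By (2.2),
$$\langle\nabla f(x_n)-\nabla f(x_{n+1}),z-x_{n+1}\rangle\le\lambda_n\langle A^*r_n,z-x_{n+1}\rangle. \tag{3.3}$$
The left side equals $D_f(z,x_{n+1})-D_f(z,x_n)+D_f(x_{n+1},x_n)$. From (2.1) and (1.3),
$$\lambda_n\langle A^*r_n,x_n-x_{n+1}\rangle-D_f(x_{n+1},x_n)\le\frac{\lambda_n^2\|A^*r_n\|^2}{2\sigma}\le\frac\rho2s_n^2.$$
Since $\langle r_n,P_QAz-P_QAx_n\rangle\le0$, we also have $\langle A^*r_n,z-x_n\rangle\le\|r_n\|g(z)-\|r_n\|^2$. Therefore
$$D_f(z,x_{n+1})\le D_f(z,x_n)+s_n\sqrt{\lambda_n}\,g(z)-\kappa s_n^2. \tag{3.4}$$

Next, we move the point $z$, as in [5]. Let $\gamma_0=\gamma/(1+\alpha)$, so that $1/\gamma_0=2/\kappa-(1-\alpha)$ and $\gamma_0\le\kappa$. Define
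$$\frac1{\delta_n}=\frac3\kappa+\frac{N-1-n}{\gamma_0}\quad(1\le n<N),\qquad c_n=\frac1{2\kappa}+\frac{N-n}{2\gamma_0}\quad(1\le n\le N).$$
Then $0<\delta_n<1$ and, by Bernoulli's inequality,
$$c_{n+1}=\frac1{2\delta_n}-\frac1\kappa,\qquad c_n=\frac{1-(1-\alpha)\delta_n}{2\delta_n}\ge\frac{(1-\delta_n)^{1-\alpha}}{2\delta_n}. \tag{3.5}$$
Starting from $z_0=p$ and $\bar s_0=0$, set
$$z_n=(1-\delta_n)z_{n-1}+\delta_nx_n\in C,\qquad \bar s_n=(1-\delta_n)\bar s_{n-1}+\delta_ns_n.$$
The function $g$ is convex and $\{\lambda_n\}$ is nonincreasing. Induction on $n$ therefore gives
$$\sqrt{\lambda_k}\,g(z_n)\le\bar s_n\qquad(\max\{n,1\}\le k\le N). \tag{3.6}$$
This is the only place where the monotonicity of the stepsizes is used.

Let $\Psi_n=D_f(z_{n-1},x_n)+c_n\bar s_{n-1}^2$. For $n<N$, (3.4), (3.6) and Lemma 2.1(i) yield
$$\Psi_{n+1}\le(1-\delta_n)^{1+\alpha}D_f(z_{n-1},x_n)+s_n\bar s_n-\kappa s_n^2+c_{n+1}\bar s_n^2.$$
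On the other hand, (3.5) gives
$$\begin{aligned}(1-\delta_n)^{1+\alpha}c_n\bar s_{n-1}^2&\ge\frac{(\bar s_n-\delta_ns_n)^2}{2\delta_n}\ge c_{n+1}\bar s_n^2+\frac{\bar s_n^2}\kappa-s_n\bar s_n\\&\ge c_{n+1}\bar s_n^2+s_n\bar s_n-\kappa s_n^2.\end{aligned}$$
Thus $\Psi_{n+1}\le(1-\delta_n)^{1+\alpha}\Psi_n$. Since
$$\sum_{n=1}^{N-1}\delta_n\ge\gamma_0\sum_{j=3}^{N+1}\frac1j\ge\gamma_0\ln\frac{N+2}3,$$
we obtain $\Psi_N\le(3/(N+2))^\gamma D_f(p,x_1)$.

Finally, we apply (3.4) with $n=N$ and $z=z_{N-1}$. By (3.6) and $c_N=1/(2\kappa)$,
$$0\le D_f(z_{N-1},x_N)+s_N\bar s_{N-1}-\kappa s_N^2\le\Psi_N-\frac\kappa2s_N^2.$$
Hence
$$s_N^2\le\frac4{2-\rho}\Big(\frac3{N+2}\Big)^\gamma D_f(p,x_1). \tag{3.7}$$
Inequality (3.1) follows because $\lambda_N\ge\rho\sigma/\|A\|^2$. Taking $z=x_n$ in (3.3) gives
$$\sigma\|x_{n+1}-x_n\|^2\le\lambda_n\langle A^*r_n,x_n-x_{n+1}\rangle. \tag{3.8}$$
So $\|x_{N+1}-x_N\|^2\le\rho s_N^2/\sigma$, which proves (3.2). $\square$

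**Remark 3.1.** Summing (3.4) with $z=p$ gives
$$\min_{n\le N}d_Q(Ax_n)^2\le\frac{2\|A\|^2D_f(p,x_1)}{\sigma\rho(2-\rho)N}.$$
This also holds without the minimum in (1.3), and for the constant stepsize $\rho\sigma/\|A\|^2$. In the constant case, (3.8) and the descent lemma for $\frac12g^2$ show that $g(x_n)$ is nonincreasing. The last iterate then satisfies the $O(1/N)$ bound for every $f$. The slower rates below are thus specific to the last iterate of the self-adaptive rules.

## 4. Sharpness of the Exponent

We first turn a finite list of subgradient inequalities into an SFP, in the spirit of convex interpolation [14].

**Lemma 4.1.** *Let $H$ be a finite-dimensional Hilbert space. Let $x_0,\dots,x_{N+1}\in H$, $u_1,\dots,u_N\in H\setminus\{0\}$, $s_0=0$ and $s_1,\dots,s_N>0$. Suppose that*
$$s_n+\langle u_n,x_k-x_n\rangle<s_k\qquad(1\le n\le N,\ 0\le k\le N,\ k\ne n) \tag{4.1}$$
*and that $\Delta=\operatorname{dist}(x_{N+1},\operatorname{conv}\{x_0,\dots,x_N\})>0$. Define $A:H\to H\times\mathbb R$ by $Ax=(x,0)$. For all small $\delta>0$, there is a polytope $Q\ni Ax_0$ such that $d_Q(Ax_{N+1})\ge\Delta/2$ and the vectors $r_n=(I-P_Q)Ax_n$ satisfy*
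$$\|r_n\|=\delta s_n,\qquad A^*r_n=\delta^2s_nu_n\qquad(1\le n\le N).$$

*Proof.* Put $r_0=0$ and $r_n=\delta s_n\big(\delta u_n,\sqrt{1-\delta^2\|u_n\|^2}\big)$. Let $b_n=Ax_n-r_n$ and $Q=\operatorname{conv}\{b_0,\dots,b_N\}$. For $n\ge1$ and $k\ne n$,
$$\langle r_n,b_k-b_n\rangle=\delta^2s_n\big(s_n+\langle u_n,x_k-x_n\rangle-s_k\big)+O(\delta^4),$$
which is negative for small $\delta$. Hence $P_QAx_n=b_n$. Moreover, $d_Q(Ax_{N+1})\ge\Delta-\delta\max_ns_n$. $\square$

For this problem, with $\sigma=1$, the steps are
$$\lambda_nA^*r_n=\frac{\rho s_nu_n}{\max_{k\le n}\|u_k\|^2}\ \text{ under (1.3)},\qquad\lambda_nA^*r_n=\frac{\rho s_nu_n}{\|u_n\|^2}\ \text{ under (1.2)}. \tag{4.2}$$

The next lemma constructs a self-similar curve for the iterates to follow. Its parameter $t$ is the time that remains. New coordinates are continually activated and then slowly pushed back, a mechanism known from the Euclidean lower bounds of [15]. Here the primal curve $x$ and the dual curve $\xi$ must also be linked by the gradient of a function with condition number at most $\alpha^{-2}$. Property (a) will provide this link.

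**Lemma 4.2.** *Let $0<\alpha\le1$, $0<\rho<2$, $0<\kappa_0<\kappa=1-\rho/2$ and $\beta=(1-\gamma(\alpha,\rho))/2$. There are $C^1$ curves $y,\nu:(0,\infty)\to E=L^2(0,\infty)$ and a constant $M$ such that $\xi=y+\nu$ and $x=y+\alpha^2\nu$ satisfy the following for all $t,\tau,T>0$:*

(a) $\langle\nu(t),y(\tau)-y(t)\rangle\le0$;

(b) $\langle\dot\xi(t),x(\tau)-x(t)\rangle\le(t\tau)^{-\beta}-\kappa_0t^{-2\beta}$;

(c) $\|\dot\xi(t)\|+\|\dot x(t)\|\le Mt^{-\beta-1/2}$;

(d) *there is $p_T\in E$ with $\|p_T-x(T)\|^2\le MT^{1-2\beta}$ and $\langle\dot\xi(t),p_T-x(t)\rangle\le-\kappa_0t^{-2\beta}$ whenever $t\le T$.*

*Proof.* First, we define the curves. Note that $0<\beta<1/2$, and put
$$q=1-\beta,\qquad a=\alpha\kappa,\qquad b=\frac{1+\alpha\kappa}{1+\alpha}\in(0,1),\qquad\chi=\frac{q(1-b)}{a+1-b}\in(0,1).$$
For a large number $\ell>1$, let
$$m=\frac{\chi(\ell+\beta)^2-\ell}{\ell-\chi(\ell+\beta)}.$$
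Then $m\to+\infty$ as $\ell\to\infty$. Let $\psi(\theta)=\max\{1-\theta^m,0\}$. For $0\le\theta\le1$, define
$$Y(\theta)=a+(1-b)\theta^q-(a+1-b)\theta^\ell,\qquad V(\theta)=b\theta^q\psi(\theta),$$
and set $Y=V=0$ on $[1,\infty)$. Both functions are continuous and nonnegative. The choice of $m$ gives
$$\int_0^1\theta^\beta Y'\psi\,d\theta=(a+1-b)\,m\Big[\frac\chi{m+1}-\frac\ell{(\ell+\beta)(\ell+\beta+m)}\Big]=0. \tag{4.3}$$

Consider the following functions of $\omega\in(0,\infty)$:
$$y_t=\omega^{-\beta}Y(t/\omega),\quad\nu_t=\omega^{-\beta}V(t/\omega),\quad\xi_t=y_t+\nu_t,\quad x_t=y_t+\alpha^2\nu_t.$$
A dot denotes differentiation in $t$. Both $\nu_t$ and $y_t-a\omega^{-\beta}$ belong to $E$, since they are $O(\omega^{-\beta})$ at zero and $O(1/\omega)$ at infinity. We set
$$G=q\Big(\frac a\beta+1-(1-\alpha^2)b\Big),\qquad y(t)=\frac{y_t-a\omega^{-\beta}}{\sqrt G},\qquad\nu(t)=\frac{\nu_t}{\sqrt G}.$$
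The subtracted function cancels in all the differences in (a)–(d). We have
$$\|\dot y_t\|^2=t^{-1-2\beta}\int_0^1\theta^{2\beta}Y'(\theta)^2\,d\theta<\infty,$$
and likewise for $\dot\nu_t$. Since dilations act continuously on $E$, the curves are $C^1$, and (c) holds.

Next, we prove (a). The substitution $\theta=\tau/\omega$ gives
$$\frac d{d\tau}\int\nu_t(y_\tau-y_t)\,d\omega=bt^q\tau^{-1-\beta}\int_0^1\theta^\beta Y'(\theta)\psi(\theta)R(\theta)\,d\theta,\qquad R(\theta)=\frac{\psi(t\theta/\tau)}{\psi(\theta)}. \tag{4.4}$$
The function $\theta^\beta Y'(\theta)$ is strictly decreasing on $(0,1)$, so by (4.3) it changes sign at some $\theta_0\in(0,1)$. Again by (4.3), we may replace $R$ by $R-R(\theta_0)$ in (4.4). The function $R$ is nondecreasing if $\tau\ge t$ and nonincreasing if $\tau\le t$. Hence (4.4) is nonpositive for $\tau\ge t$ and nonnegative for $\tau\le t$. This proves (a), and it also shows that
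$$\int\nu_t\dot y_t\,d\omega=0. \tag{4.5}$$

We now prove (b). Since $(Y+V)'(\theta)\le q\theta^{-\beta}$, we have $\dot\xi_t\le qt^{-\beta}/\omega$. The function $x_\tau$ vanishes for $\omega\le\tau$, and for $\omega>\tau$,
$$0\le x_\tau\le\omega^{-\beta}\big[a+(1-(1-\alpha^2)b)(\tau/\omega)^q\big].$$
Consequently,
$$\int\dot\xi_tx_\tau\,d\omega\le G(t\tau)^{-\beta}. \tag{4.6}$$
This integral converges absolutely, because its integrand is $O(\omega^{-1-\beta})$.

Let $F=\frac12(Y+V)^2-\frac12(1-\alpha^2)V^2$. Pointwise,
$$\dot\xi_tx_t=\partial_t\big[\omega^{-2\beta}F(t/\omega)\big]-(1-\alpha^2)\nu_t\dot y_t.$$
By (4.5), $\int\dot\xi_tx_t\,d\omega=J_\ell t^{-2\beta}$, where integration by parts gives
$$J_\ell=\int_0^1\theta^{2\beta-1}F'(\theta)\,d\theta=-\frac{a^2}2+(1-2\beta)\int_0^1\theta^{2\beta-2}\Big(F(\theta)-\frac{a^2}2\Big)d\theta.$$
Here $F(\theta)-a^2/2=O(\theta^q)$ uniformly in $\ell$. For $0<\theta<1$, its limit as $\ell\to\infty$ is $a\theta^q+\frac12(1-(1-\alpha^2)b^2)\theta^{2q}$. By dominated convergence,
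$$J_\ell\to J=-\frac{a^2}2+(1-2\beta)\Big(\frac a\beta+\frac{1-(1-\alpha^2)b^2}2\Big).$$

We claim that $J=\kappa G$. Put $P=1+\alpha\kappa$ and $Z=P+1-\kappa$. Then
$$\beta=\frac{1-\kappa}Z,\qquad q=\frac PZ,\qquad1-2\beta=\frac{(1+\alpha)\kappa}Z,\qquad G=\frac{\alpha P^2}{(1-\kappa)Z},$$
and
$$\frac{ZJ}\kappa=\frac{\alpha(1+\alpha)\kappa Z}{1-\kappa}+\frac12\big[1+\alpha-(1-\alpha)P^2-\alpha^2\kappa Z\big].$$
The bracket equals $2\alpha(1-\kappa)$, and $(1+\alpha)\kappa Z=P^2-(1-\kappa)^2$. Thus $ZJ/\kappa=\alpha P^2/(1-\kappa)$, as claimed. We fix $\ell$ so large that $J_\ell\ge\kappa_0G$. Together with (4.6), this gives (b).

Finally, we prove (d). Choose $\theta_1\in(0,1)$ such that $(Y+V)'(\theta)\ge\frac q2\theta^{-\beta}$ on $(0,\theta_1]$. Then $\dot\xi_t\ge qt^{-\beta}/(2\omega)$ whenever $t\le T$ and $\omega>T/\theta_1$. The function
$$\zeta_T=\frac{2GT^q}{q\theta_1}\,\omega^{-1}\mathbf 1_{\{\omega>T/\theta_1\}}$$
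therefore satisfies $\int\dot\xi_t\zeta_T\,d\omega\ge G(tT)^{-\beta}$ for $t\le T$, and $\|\zeta_T\|^2=O(T^{1-2\beta})$. By (b), we can take $p_T=x(T)-\zeta_T/\sqrt G$. $\square$

**Theorem 4.1.** *Let $0<\alpha\le1$, $0<\rho<2$ and $\varepsilon>0$. There is $c>0$ with the following property. For every $N\ge1$, there exist*

- *a finite-dimensional SFP with $C=H_1$, $\|A\|=1$ and $Q$ a polytope,*
- *a $1$-strongly convex function $f$ with $\alpha^{-2}$-Lipschitz gradient, and*
- *points $p\in\Gamma$ and $x_1\ne p$*

*such that Algorithm 3.1, with $\sigma=1$, satisfies*
$$\min\big\{d_Q(Ax_{N+1})^2,\ \|x_{N+1}-x_N\|^2\big\}\ge cN^{-\gamma(\alpha,\rho)-\varepsilon}D_f(p,x_1).$$

*Proof.* Choose $\rho'\in(0,\rho)$ with $\gamma'=\gamma(\alpha,\rho')\le\gamma(\alpha,\rho)+\varepsilon$. Then choose $\kappa_0$ and $\mu>0$ such that
$$\rho'/2<1-\kappa_0<\mu^2<\rho/2.$$
We apply Lemma 4.2 with $\rho'$ in place of $\rho$, so that $1-2\beta=\gamma'$.

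First, we discretize the curve. For a constant $t_*\ge1$, put
$$t_n=t_*+N+1-n,\qquad s_n=t_n^{-\beta},\qquad\bar x_n=x(t_n)\qquad(1\le n\le N+1).$$
Let $s_0=0$ and $\bar x_0=p=p_{t_1}$. For $1\le n\le N$, let
$$v_n=\xi(t_n)-\xi(t_{n+1})=\int_{t_{n+1}}^{t_n}\dot\xi(t)\,dt.$$
For $t\in[t_{n+1},t_n]$ we have $0\le t^{-\beta}-s_n=O(s_n/t_n)$. For every $k$ we have $s_k/t_n\le s_n/t_*$. By (c), $\langle\dot\xi(t),x(t)-\bar x_n\rangle=O(s_n^2/t_*)$. Integrating (b), (c) and (d), we obtain a constant $M'$, independent of $N$ and $t_*$, such that
$$\langle v_n,\bar x_k-\bar x_n\rangle\le s_ns_k-\Big(\kappa_0-\frac{M'}{t_*}\Big)s_n^2\qquad(0\le k\le N), \tag{4.7}$$
$$\|v_n\|^2+\mu^2(s_n^2+s_{n+1}^2)\le\Big(2\mu^2+\frac{M'}{t_*}\Big)s_n^2. \tag{4.8}$$
We fix $t_*$ so large that $\kappa_0+\mu^2-M'/t_*>1$ and $2\mu^2+M'/t_*<\rho$.

Next, we add a fast oscillation. Adjoin orthonormal vectors $e_0,\dots,e_{N+1}$ orthogonal to $E$. For a number $\eta\ge0$, let
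$$w_0=0,\qquad w_1=\mu s_1e_1,\qquad w_n=\mu s_ne_n+\eta e_0\quad(2\le n\le N+1).$$
Define
$$x_n=\bar x_n+w_n\quad(0\le n\le N+1),\qquad u_n=\frac{v_n+w_n-w_{n+1}}{s_n}\quad(1\le n\le N).$$
By (4.8), $0<\|u_n\|^2<\rho$ for $n\ge2$, and also for $n=1$ when $\eta=0$. We choose $\eta$ so that $\|u_1\|^2=\rho$.

For $1\le n\le N$ and $k\ne n$, we have $\langle w_n-w_{n+1},w_k-w_n\rangle\le-\mu^2s_n^2$. Adding this to (4.7) proves (4.1). The $e_{N+1}$-coordinate shows that
$$\|x_{N+1}-x_N\|\ge\Delta\ge\mu t_*^{-\beta}. \tag{4.9}$$

We now define $f$. Let $H_1$ be the span of $p$ and all the vectors $y(t_n)$, $\nu(t_n)$ and $e_i$. Put $y_n=y(t_n)+w_n$, $K=\operatorname{conv}\{y_1,\dots,y_{N+1}\}$ and
$$f(z)=\frac12\|z\|^2+\frac{\alpha^{-2}-1}2\,d_K(z)^2.$$
This function is $1$-strongly convex, and its gradient is $\alpha^{-2}$-Lipschitz. Since $x_n-y_n=\alpha^2\nu(t_n)$, property (a) gives $P_Kx_n=y_n$. Hence $\nabla f(x_n)=\xi(t_n)+w_n$, and so
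$$\nabla f(x_{n+1})=\nabla f(x_n)-s_nu_n\qquad(1\le n\le N).$$

Finally, let $C=H_1$, and take $A$ and $Q$ from Lemma 4.1. Since $\max_{k\le n}\|u_k\|^2=\rho$, (4.2) shows that Algorithm 3.1 generates exactly $x_1,\dots,x_{N+1}$. By (4.9), both $d_Q(Ax_{N+1})$ and $\|x_{N+1}-x_N\|$ are at least $\mu t_*^{-\beta}/2$, which does not depend on $N$. By (d),
$$0<D_f(p,x_1)\le\frac{M(t_*+N)^{\gamma'}+\mu^2}{2\alpha^2}=O(N^{\gamma'}).$$
The assertion follows. $\square$

**Corollary 4.1.** *Let $0\le\alpha\le1$ and $0<\rho<2$. Let $W_N$ be the supremum of*
$$\frac{\sigma\,d_Q(Ax_N)^2}{\|A\|^2D_f(p,x_1)}$$
*over all runs of Algorithm 3.1 under Conditions 3.1–3.2 and all $p\in\Gamma\setminus\{x_1\}$. Then*
$$\lim_{N\to\infty}\frac{\ln W_N}{\ln N}=-\gamma(\alpha,\rho).$$
*For $\alpha>0$, the same holds if $f$ is restricted to functions with $\sigma\alpha^{-2}$-Lipschitz gradient.*

*Proof.* For $\alpha>0$, combine Theorems 3.1 and 4.1 with Lemma 2.1(ii). For $\alpha=0$, the class contains the examples for every $\alpha'>0$, and $\gamma(\alpha',\rho)\to\gamma(0,\rho)$ as $\alpha'\to0$. $\square$

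**Remark 4.1.** (i) The examples are finite-dimensional, so they also satisfy the weak continuity assumption of [4].

(ii) Suppose that a finite $\lambda_0>0$ is prescribed. The proofs of (3.2) and (3.7) are unchanged, and (3.1) holds if $\lambda_0\ge\rho\sigma/\|A\|^2$. Multiplying $A$ and $Q$ by a large common factor makes $\lambda_0$ inactive in the examples, without changing the ratio in Corollary 4.1. Thus a cap chosen independently of $A$ does not improve the exponent.

## 5. The Stepsize Without the Minimum

We show that Theorem 3.1 fails without the minimum, already for $f=\frac12\|\cdot\|^2$.

**Theorem 5.1.** *Let $0<\rho<2$ and $N\ge1$. There are a finite-dimensional SFP with $C=H_1$ and $\|A\|=1$, a solution $p$, and a starting point $x_1\ne p$ such that the CQ algorithm with stepsize (1.2) satisfies*
$$d_Q(Ax_{N+1})^2\ge\frac{\rho^2}{96}\|p-x_1\|^2.$$

*Proof.* Let $e_0,\dots,e_N$ be an orthonormal basis of $H_1$. Put $a_n=N^{-1/2}$ for $1\le n<N$, and $a_N=1$. Choose $s_1>\dots>s_N>\max\{0,1-\rho\}s_1$, and define
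$$x_0=p=2e_0+2\sum_{i=1}^Na_ie_i,\qquad x_n=\rho\sum_{i=1}^{n-1}a_ie_i\quad(1\le n\le N+1),\qquad u_n=-\frac{s_n}{a_n}e_n.$$
The left side of (4.1) equals $-s_n$ for $k=0$, $s_n$ for $1\le k<n$, and $(1-\rho)s_n$ for $k>n$. Hence (4.1) holds.

The functional $\langle e_N-e_0,\cdot\rangle$ vanishes at $x_0,\dots,x_N$ and equals $\rho$ at $x_{N+1}$. Thus $\Delta\ge\rho/\sqrt2$, and Lemma 4.1 applies. Since $x_{n+1}=x_n-\rho s_nu_n/\|u_n\|^2$, (4.2) shows that $x_1,\dots,x_{N+1}$ are the iterates. We conclude from $d_Q(Ax_{N+1})^2\ge\rho^2/8$ and $\|p-x_1\|^2\le12$. $\square$

## 6. Numerical Values of the Exponent

Table 1 evaluates (1.4) with $\alpha=\sqrt{\sigma/L}$. Its last row uses the relaxation parameter from the experiment in [4]. The entries are worst-case exponents and do not predict the behavior on a particular problem.

TABLE 1. Sharp exponent of $d_Q(Ax_N)^2$ for Algorithm 3.1

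| | $L/\sigma=1$ | $L/\sigma=4$ | $L/\sigma$ unrestricted |
|---|---|---|---|
| $\rho=0.5$ | $3/4$ | $9/13$ | $3/5$ |
| $\rho=1$ | $1/2$ | $3/7$ | $1/3$ |
| $\rho=1.95$ | $1/40$ | $1/53$ | $1/79$ |

Both over-relaxation and asymmetry of the distance weaken the guarantee. If the number $N$ of iterations is known in advance, most of this loss can be avoided by the tuning used in [7]. Indeed, $1-\gamma(\alpha,\rho)\le\rho$, so for $\rho=1/\ln(N+2)$, inequality (3.1) gives
$$d_Q(Ax_N)^2\le\frac{12e\,\|A\|^2}{\sigma}\,\frac{\ln(N+2)}{N+2}\,D_f(p,x_1)$$
under Conditions 3.1–3.2. The algorithm still requires no knowledge of $\|A\|$.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

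[3] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[4] Y. Hao, J. Zhao, New Bregman projection algorithms for solving the split feasibility problem, J. Nonlinear Var. Anal. 7 (2023), 971–984.

[5] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.

[6] M. Zamani, F. Glineur, Exact convergence rate of the subgradient method by using Polyak step size, arXiv:2407.15195.

[7] A. Attia, M. Schliserman, U. Sherman, T. Koren, Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274.

[8] Z. Liu, Z. Zhou, Revisiting the last-iterate convergence of stochastic gradient methods, ICLR, 2024.

[9] R. D'Orazio, N. Loizou, I. Laradji, I. Mitliagkas, Stochastic mirror descent: convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize, arXiv:2110.15412.

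[10] F. Kunstner, R. D'Orazio, V.S. Portella, A. Taylor, Mirror Polyak and a primal-dual lifting, arXiv:2608.17252.

[11] A. Orvieto, S. Lacoste-Julien, N. Loizou, Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution, NeurIPS, 2022.

[12] H.H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017), 330–348.

[13] F. Hanzely, P. Richtárik, L. Xiao, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization, Comput. Optim. Appl. 79 (2021), 405–440.

[14] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017), 307–345.

[15] N.J.A. Harvey, C. Liaw, Y. Plan, S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, COLT, 2019.
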